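\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\TT}{\mathbb T}
\newcommand{\cu}{\mathbf i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\hv}{\widehat v}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title{On the numerical rank of the correction\\ in powers of quasi Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $a(z)$ be nonconstant and analytic near the unit circle, scaled to have maximum modulus 1 on it. Let $T(a)$ be the associated semi-infinite Toeplitz matrix, let $E$ have exponentially decaying entries, and write $(T(a)+E)^k=T(a^k)+E_k$. Bini, Massei and Meini observed that the numerical rank of $E_k$ appears to be bounded in $k$, and asked how the singular values of $E_k$ depend on the symbol. We read off from the maximum points of $|a|$ a function $\Phi_a(k)$, equal to $1$, to $\log 2k$, or to $k^\gamma$ with $\gamma$ rational. We prove that the numerical rank of $E_k$, relative to the norm of the $k$th power, is $O(\Phi_a(k))$. If $\Phi_a$ is unbounded, this order is attained for $E=0$ and every small fixed tolerance. All three regimes occur for banded matrices. If $a$ is real valued or has nonnegative coefficients, then $\sigma_j(E_k)\le Ce^{-cj}\sigma_1(E_k)$ uniformly in $k$. We also treat non-analytic symbols of random walks with finite mean, for $E=0$. The numerical rank is then bounded if the drift is nonzero or the variance is finite, and no weaker moment condition is sufficient.
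\end{abstract}

\section{Introduction}
A quasi Toeplitz matrix is a semi-infinite matrix $A=T(a)+E$, where $T(a)=(a_{j-i})$ is Toeplitz with symbol $a(z)=\sum_{j\in\mathbb Z}a_jz^j$ and the correction $E$ has absolutely summable entries. It is called a CQT matrix if $\sum|ja_j|<\infty$. Such matrices describe random walks and difference schemes on a half-line. An arithmetic for them was developed in \cite{bmm,toolbox} and applied to matrix functions in \cite{source,exp}. It stores each correction as a product of two slim factors, so its cost depends on the numerical ranks met during the computation.

The basic case is that of the powers
\[
A^k=T(a^k)+E_k .
\]
Bini, Massei and Meini \cite[Section 5]{source} ask for the relation between the singular values of $E_k$ and the qualitative properties of $a(z)$. They report that, in their experiments, the numerical rank of $E_k$ has a bound independent of $k$. Bini and Meini \cite{exp} raise the question for $E=0$, and attribute the efficiency of their algorithm for the exponential to this low rank.

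Concerning the literature, the estimates of \cite{source,exp} control the norm of $E_k$ and not its rank. Singular values of structured matrix functions are usually bounded through polynomial or rational approximation, or contour integrals kept away from the spectrum \cite{bt,kl,mr}. The closest results are those of Kressner and Luce \cite{kl} on the displacement rank of the exponential of a Toeplitz matrix. Their method can give bounds uniform in $k$ for Hermitian banded matrices, since $x^k$ is well approximated on $[-1,1]$ by rational functions of bounded degree \cite{nt}. Such approximations are not available when the curve $a(\TT)$ is tangent to the unit circle $\TT$, as it is for a random walk with drift. For certain schemes of this kind, with one point of tangency, Coulombel and Faye \cite{cf} and Coeuret \cite{coeuret} estimate the entries of the powers under spectral assumptions on the boundary condition.

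In this paper we answer the question for analytic symbols and exponentially decaying corrections, with no spectral assumption on $A$. This class contains every banded Toeplitz matrix with a finitely supported correction. We characterize the symbols for which the numerical rank stays bounded for all such corrections. They include the symbols with nonnegative coefficients, such as those of the tests in \cite{source}. For every other analytic symbol we find the exact order of growth when $E=0$, and we show that no correction in the class increases it. For instance, the numerical rank of $T(a)^k-T(a^k)$, at a small fixed tolerance, has order
\[
\log k\ \text{ for }a(z)=\tfrac18(z^{-1}+5+3z-z^2),\qquad
\sqrt k\ \text{ for }a(z)=\tfrac14(z^{-2}-z^{-1}+2+z+z^2).
\]

The local invariants of the symbol that we use go back to Thom\'ee \cite{thomee}; see also \cite{rsc}. The expansion of the resolvent in normal modes is the method of Kreiss \cite{kreiss}, and its interpretation through group velocities and reflection coefficients is due to Trefethen \cite{trefethen}. In that language, the rank grows like a power when a weakly damped wave can be reflected into another one. It grows logarithmically when such waves produce boundary layers on many length scales.

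The paper is organized as follows. Section \ref{sec:def} contains the definitions and the main theorem. Section \ref{sec:res} describes the resolvent near the unit circle. The upper bounds are proved in Section \ref{sec:up}, together with consequences for other matrix functions, and the lower bounds in Section \ref{sec:low}. Section \ref{sec:slow} deals with CQT matrices whose data decay slowly. Conclusions are drawn in Section \ref{sec:conc}.

\section{Definitions and preliminaries}\label{sec:def}
Rows and columns are numbered from 0. We write $\|\cdot\|$ for the $\ell^2$ norm and the induced operator norm, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values. The numerical rank of $X$ at level $t$ is
\[
N(t,X)=\#\{j:\sigma_j(X)>t\}.
\]
It satisfies $N(t+t',X+Y)\le N(t,X)+N(t',Y)$. The constants $C,c>0$, and those implied by $\lesssim$ and $\asymp$, may depend on $A$ but not on $k$, $j$ or the tolerance $\epsilon$. A quantity is $O(k^{-\infty})$ if it is $O(k^{-M})$ for every $M$.

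With the Hankel matrices $H_\pm(a)=(a_{\pm(i+j+1)})$ one has \cite{bg}
\begin{equation}\label{eq:prod}
T(a)T(b)=T(ab)-H_-(a)H_+(b).
\end{equation}

\subsection{Localized matrices}
\begin{definition}
The matrix $A=T(a)+E$ is \emph{localized} if $a(z)$ is analytic in an annulus containing $\TT$ and $|e_{i,j}|\le C\varrho^{i+j}$ for some $\varrho<1$.
\end{definition}

By \eqref{eq:prod}, for fixed $\varrho<1$ the matrices for which $\sum|a_j|\varrho^{-|j|}+\sum|e_{i,j}|\varrho^{-i-j}$ is finite form a Banach algebra, normed by a multiple of this quantity. Hence powers and exponentials of a localized matrix are localized, and the entries of $E_k$ are at most $C^k\varrho^{i+j}$ for some $\varrho<1$.

Unless stated otherwise, $A$ is localized, $a$ is nonconstant, and $\max_\TT|a|=1$. The last condition is only a scaling. The essential norm of $A^k$ is then 1, so that $\|A^k\|\ge1$ and $\|E_k\|\le2\|A^k\|$.

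\subsection{Peaks of the symbol}
A \emph{peak} is a point $p\in\TT$ with $|a(p)|=1$, and $a(p)$ is its \emph{value}. There are finitely many peaks unless $|a|\equiv1$ on $\TT$. Near a peak write
\[
a(pe^{\cu\theta})=a(p)e^{\psi_p(\theta)},\qquad
\psi_p(\theta)=\alpha_p\theta^{n_p}+O(\theta^{n_p+1}),\quad\alpha_p\ne0 .
\]
We call $n_p$ the \emph{order} of $p$. Let $\mu_p\ge n_p$ be the order of vanishing of $\re\psi_p(\theta)$ for real $\theta$. It is even, or infinite if $|a|\equiv1$. Put
\[
\gamma_p=1-n_p/\mu_p .
\]
The peak is \emph{diffusive} if $\mu_p=n_p$. Otherwise it is \emph{oscillatory}, and $\alpha_p=\cu\beta_p$ with $\beta_p$ real. Peaks of odd order are oscillatory, and those of order one are called \emph{simple}.

\begin{definition}
A pair of peaks $(p,q)$ is \emph{resonant} if either $p=q$ is oscillatory of even order, or $p$ and $q$ have odd orders, $a(p)=a(q)$ and $\beta_p<0<\beta_q$. Let $\gamma$ be the maximum of $\min(\gamma_p,\gamma_q)$ over the resonant pairs, and set
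\[
\Phi_a(k)=\begin{cases}
k^\gamma&\text{if there is a resonant pair},\\
\log2k&\text{if there is none, but some peak has odd order}\ge3,\\
1&\text{otherwise}.
\end{cases}
\]
In the last case $a$ is \emph{tame}. A tame symbol is \emph{mixed} if a simple peak and a diffusive peak have the same value. We put $\nu=1/2$ for mixed symbols and $\nu=1$ for all the others.
\end{definition}

Thus $a$ is tame exactly when each peak is simple or diffusive, and simple peaks with the same value have $\beta_p$ of the same sign. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $A=T(a)+E$ be localized, with $a$ nonconstant and $\max_\TT|a|=1$.
\begin{enumerate}
\item[(i)] For all $j,k\ge1$,
\[
\sigma_j(E_k)\le C\|A^k\|\exp\bigl(-c\,j^\nu/\Phi_a(k)\bigr).
\]
\item[(ii)] If $a$ is tame, then $\sigma_j(E_k)\le C\sigma_1(E_k)\exp(-c\,j^\nu)$ for all $j,k\ge1$.
\item[(iii)] If $a$ is not tame and $E=0$, there is $\epsilon_0>0$ such that $N(\epsilon_0,E_k)\ge c\,\Phi_a(k)$ for all large $k$. Hence $N(\epsilon,E_k)$ has exact order $\Phi_a(k)$ for every fixed $\epsilon\in(0,\epsilon_0]$.
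\end{enumerate}
\end{theorem}

In case (iii) we have $\|A^k\|=1$ and $\epsilon_0<\|E_k\|\le2$ for large $k$, so absolute and relative tolerances are equivalent. Therefore \emph{the boundedness observed in \cite{source} holds for all localized matrices with symbol $a$ if and only if it holds for $T(a)$, and this happens if and only if $a$ is tame.}

\begin{corollary}\label{cor:pos}
Let $A$ be localized. If $a$ is nonconstant, and is real valued on $\TT$ or has nonnegative coefficients, then $\sigma_j(E_k)\le Ce^{-cj}\sigma_1(E_k)$ for all $j,k\ge1$.
\end{corollary}
\begin{proof}
Scale $a$ to have maximum modulus 1. If $a$ is real valued, so is each $\psi_p$, and all peaks are diffusive. If $a_j\ge0$, then $\sum a_j=1$, and at a peak $p^j=a(p)$ whenever $a_j\ne0$. Hence $\psi_p=\psi_1$ for all $p$. If $\sum ja_j\ne0$, all peaks are simple with $\beta_p=\sum ja_j$. Otherwise they are all diffusive, with $\alpha_p=-\frac12\sum j^2a_j$. In each case $a$ is tame and not mixed.
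\end{proof}

\begin{example}
Let $z=e^{\cu\theta}$ and $t=\sin^2(\theta/2)$. The first symbol of the introduction equals $1-(z-1)^3/(8z)$, and $|a|^2=1-2t^2+t^3$. Its only peak is $1$, of order 3, so $\Phi_a(k)=\log2k$.

The second equals $\cos^2\theta+\frac\cu2\sin\theta$, and $|a|^2=1-\frac74\sin^2\theta+\sin^4\theta$. Its peaks $\pm1$ are simple, with value 1, $\beta_{\pm1}=\pm\frac12$ and $\mu_{\pm1}=2$. So $\Phi_a(k)=\sqrt k$.

Finally, let $1\le l<m$, and let $a$ be a Taylor polynomial in $t$ of $\exp(\cu t^l-t^m)$ whose remainder is at most $t^{m+1}/4$ on $[0,1]$. The only peak is $1$, with $n_1=2l$ and $\mu_1=2m$, so $\gamma=1-l/m$. Every rational exponent in $(0,1)$ thus occurs for a banded matrix.
\end{example}

\section{The correction of the resolvent}\label{sec:res}
Fix a \emph{base point} $\lambda_0\in\TT$. In this section we only consider the peaks with value $\lambda_0$, which are finitely many and may be absent. For small $s$ put $\lambda=\lambda_0e^s$ and $b(z)=1-a(z)/\lambda$. Our aim is to describe, for $\re s>0$, the matrix
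\[
D=(I-A/\lambda)^{-1}-T(1/b).
\]
Choose $r<1$ so close to 1 that $|a_j|\lesssim r^{3|j|}$, $|e_{i,j}|\lesssim r^{3(i+j)}$, and all zeros of $a-\lambda_0$ in the annulus $r^2\le|z|\le r^{-2}$ lie on $\TT$. Set
\[
\Delta=\operatorname{diag}(1,r,r^2,\dots),\qquad v(z)=(1,z,z^2,\dots)^T .
\]

\subsection{Inner and outer roots}
The zeros of $b$ in the annulus will be called \emph{roots}. For small $s\ne0$ they are simple. The roots at a peak $p$ of order $n$ are the points $pe^{\cu\vartheta}$ with $\psi_p(\vartheta)=s$, that is,
\begin{equation}\label{eq:roots}
\vartheta=\omega s^{1/n}\bigl(1+O(s^{1/n})\bigr),\qquad\alpha_p\omega^n=1 .
\end{equation}
They are the values of one power series at the $n$ determinations of $s^{1/n}$. We use principal determinations unless we say otherwise.

For small real $x$, both $\psi_p(x)$ and $\alpha_px^n$ have nonpositive real part. Hence neither $\vartheta$ nor $\omega s^{1/n}$ is real when $\re s>0$. In this half-plane the root lies inside $\TT$ if $\im\omega>0$, and outside if $\im\omega<0$. We denote the \emph{inner} roots by $u$ and the \emph{outer} roots by $1/w$, and the orders of their peaks by $n_u$ and $n_w$. We normalize
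\[
\hv_u=s^{1/(2n_u)-1/2}v(u),\qquad\hv_w=s^{1/(2n_w)-1/2}v(w).
\]

A root \emph{propagates} on the upper (lower) side if $x=\omega s^{1/n}$ is real for $s$ on the upper (lower) imaginary half-axis. The peak is then oscillatory. Since $dx/ds=1/(\cu n\beta_px^{n-1})$, such a root is inner exactly when $\beta_px^{n-1}<0$. For imaginary $s$ the nonreal solutions of $\cu\beta_px^n=s$ come in conjugate pairs, and for even $n$ the numbers $\omega$ come in opposite pairs. This gives the following description.
\begin{itemize}
\item If $n$ is even, half of the roots are inner. At a diffusive peak none propagates. At an oscillatory peak one inner and one outer root propagate, on the same side.
\item If $n$ is odd, one root propagates on each side. If $\beta_p<0$, the propagating roots are inner and there are $(n+1)/2$ inner roots. If $\beta_p>0$, the same holds with ``outer'' in place of ``inner''.
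\end{itemize}
Choose $\eta>0$ so small that, in the sector $\Sigma=\{|\arg s|\le\pi/2+\eta\}$, the numbers $\omega s^{1/n}$ are real only in the cases just listed.

\begin{lemma}\label{lem:dist}
Let $u$ be an inner root at $p$, let $n=n_p$, and let $s$ be small. For $\re s>0$,
\[
1-|u|\gtrsim|s|^{1/n-1}\bigl(\re s+|s|^{\mu_p/n}\bigr),
\]
where $|s|^\infty=0$. If $u$ does not propagate on a given side, then $1-|u|\gtrsim|s|^{1/n}$ on the corresponding half of $\Sigma$. The same bounds hold for $w$.
\end{lemma}
\begin{proof}
Write $\vartheta=x+\cu y$, so that $1-|u|\asymp|y|$. The second bound follows from \eqref{eq:roots}. The first is clear if $|x|\le|y|$. Otherwise $|x|\asymp|s|^{1/n}$, and we use
\[
\re s+c|x|^{\mu_p}\le\re\bigl(\psi_p(\vartheta)-\psi_p(x)\bigr)\lesssim|y|\,|\vartheta|^{n-1}.\qedhere
\]
\end{proof}

\subsection{Expansion in normal modes}
Let $d$ be the least positive integer such that all the powers $s^{1/n_p}$ and $s^{1/(2n_p)-1/2}$ are integer powers of $\zeta=s^{1/d}$. If there are no peaks of order greater than one, then $\zeta=s$. An operator valued function is \emph{finitely meromorphic} if it is meromorphic in $\zeta$ near 0 and the coefficients of its principal part have finite rank. Sums and products preserve this property.

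We use the meromorphic Fredholm theorem \cite[Theorem XIII.13]{rs}. It states that, if $Z(\zeta)$ is finitely meromorphic with compact values in a disk and $I-Z(\zeta)$ is invertible at one point, then $(I-Z(\zeta))^{-1}$ is finitely meromorphic.

\begin{theorem}\label{thm:exp}
For small $s$ with $\re s>0$, the matrix $\lambda I-A$ is invertible and
\begin{equation}\label{eq:D}
D=\sum_{u,w}c_{uw}\hv_u\hv_w^T+\sum_u\hv_ug_u^T\Delta+\sum_w\Delta g_w\hv_w^T+\Delta K\Delta .
\end{equation}
The scalars $c_{uw}$ and the vectors $g_u,g_w\in\ell^2$ are meromorphic in $\zeta$ near $0$, and $K$ is finitely meromorphic.

If $E=0$, all these functions are holomorphic at $0$. In that case $c_{uw}(0)\ne0$ if $u$ and $w$ belong to the same peak, and also if they belong to peaks $p$ and $q$ of odd orders with $\beta_p<0<\beta_q$.
\end{theorem}
\begin{proof}
Let $E=0$. The quotient of $b$ by $\prod_u(1-u/z)\prod_w(1-wz)$ is holomorphic in $(z,\zeta)$ and has no zeros in the annulus. Its winding number is zero, because $\re b>0$ on $\TT$ when $\re s>0$. By splitting the Laurent series of its logarithm we get $b=b_+b_-$, where both factors are holomorphic in $\zeta$. The factor $b_+$ is analytic for $|z|\le r^{-2}$ and vanishes only at the points $1/w$. The factor $b_-$ is analytic for $r^2\le|z|\le\infty$ and vanishes only at the points $u$. By \eqref{eq:prod}, $T(b)^{-1}=T(1/b_-)T(1/b_+)$, so $D$ equals
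\[
D_0=-H_-(1/b_-)H_+(1/b_+).
\]
In the integrals for the Laurent coefficients of $1/b_\mp$, move the contour to $|z|=r^{\pm2}$. The residue theorem gives
\[
H_-(1/b_-)=\sum_u\pi_uv(u)v(u)^T+\Delta K_-\Delta,\qquad
H_+(1/b_+)=\sum_w\pi_wv(w)v(w)^T+\Delta K_+\Delta .
\]
Here $K_\pm$ are holomorphic in $\zeta$, and $|\pi_u|\asymp\prod_{u'\ne u}|u-u'|^{-1}\asymp|s|^{-(m_u-1)/n_u}$, where $m_u$ is the number of inner roots at the peak of $u$. Thus $\widehat\pi_u=s^{1/2-1/(2n_u)}\pi_u$ satisfies
\[
|\widehat\pi_u|\asymp|s|^{(n_u+1-2m_u)/(2n_u)},
\]
and the exponent is nonnegative. The same holds for $w$, with the number $m_w$ of outer roots. Multiplying out yields \eqref{eq:D} with $g_u,g_w,K$ holomorphic and
\[
c_{uw}=-\widehat\pi_u\widehat\pi_w/(1-uw).
\]
At a common peak of order $n$ we have $m_u+m_w=n$ and $|1-uw|\asymp|s|^{1/n}$, so $|c_{uw}|\asymp1$. At different peaks $|1-uw|\asymp1$, so $c_{uw}$ is bounded. For odd orders with $\beta_p<0<\beta_q$, both exponents vanish and $|c_{uw}|\asymp1$.

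Now let $E$ be arbitrary. Form the block rows $U=[(\hv_u)_u\ \ \Delta]$ and $V=[(\hv_w)_w\ \ \Delta]$. We must show that $D=UZV^T$ with $Z$ finitely meromorphic, and we know this for $D_0$. Moving the contour to $|z|=r$ or to $|z|=1/r$ gives
\begin{equation}\label{eq:free}
T(1/b)_{l,j}=\sum_u\rho_uu^{l-j}+r^{l-j}T\bigl(1/b(rz)\bigr)_{l,j}
=\sum_w\rho_ww^{j-l}+r^{j-l}T\bigl(1/b(z/r)\bigr)_{l,j}.
\end{equation}
The last two Toeplitz matrices are bounded and holomorphic in $s$. The numbers $\rho_u,\rho_w$ are the values of $\pm1/(zb'(z))$ at the roots. In particular $\widehat\rho_w=s^{1-1/n_w}\rho_w$ is holomorphic and nonzero at $\zeta=0$.

Put $R_0=T(b)^{-1}=T(1/b)+D_0$. By \eqref{eq:free}, $R_0\Delta=UZ_1$ and $\Delta R_0=Z_2V^T$ with $Z_1,Z_2$ finitely meromorphic. Hence $\Delta R_0\Delta$ is finitely meromorphic with compact values. Write $E=\Delta E'\Delta$ with $E'$ bounded. The Woodbury formula gives
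\[
D=D_0+UZ_1(\lambda I-E'\Delta R_0\Delta)^{-1}E'Z_2V^T .
\]
For $\re s>0$ the inverse exists exactly when $\lambda I-A$ is invertible. Since $E$ is compact, the spectrum of $A$ in $|\lambda|>1$ is discrete, so the meromorphic Fredholm theorem applies. The inverse is therefore finitely meromorphic, and exists for all small $\zeta\ne0$.
\end{proof}

\subsection{Reflection coefficients}
The functions $c_{uw}$ depend on $E$, but they obey constraints which do not. To find them, consider the sequences
\begin{equation}\label{eq:phi}
\phi_w=\widehat\rho_w\,s^{1/(2n_w)-1/2}v(1/w)+\sum_uc_{uw}\hv_u+\Delta g_w .
\end{equation}

\begin{lemma}\label{lem:mono}
We have $A\phi_w=\lambda\phi_w$ entrywise for all small $\zeta\ne0$. Moreover, suppose that $a$ is tame and that all the $c_{uw}$ are holomorphic at $0$. Then:
\begin{enumerate}
\item[(a)] $c_{uw}(0)=0$ if one of $u,w$ belongs to a simple peak and the other to a diffusive peak;
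\item[(b)] if some diffusive peak has value $\lambda_0$, then some $c_{uw}(0)$ is nonzero.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a small $\zeta>0$. By \eqref{eq:D} and \eqref{eq:free}, the entry $(l,j)$ of $(I-A/\lambda)^{-1}$ equals $\sum_w(\phi_w)_l(\hv_w)_j+O(r^{j-l})$. Multiply by row $i$ of $\lambda I-A$, whose entries are $O(r^{3l})$. We get
\[
\sum_w(\lambda\phi_w-A\phi_w)_i\,(\hv_w)_j=O(r^j)\qquad\text{as }j\to\infty .
\]
The numbers $w$ are distinct and $|w|>r$, so all the coefficients vanish. The identity extends to all small $\zeta\ne0$ by analytic continuation.

Next consider the solutions of $A\phi=\lambda\phi$ of the form
\[
\phi=\sum_z\xi_z\,s^{1/(2n_z)-1/2}v(z)+\Delta g,\qquad g\in\ell^2,
\]
where $z$ runs over all the roots. The vector $\xi$ is determined by $\phi$. Let $B(\zeta)$ be the span of the vectors $\xi$ of the solutions $\phi_w$. It is the graph, over the outer coordinates, of the matrix $(c_{uw}/\widehat\rho_w)$, which is continuous at $\zeta=0$.

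For $\zeta>0$ every solution has $\xi\in B(\zeta)$. In fact, subtracting a combination of the $\phi_w$ removes the outer coordinates. What is left is a solution in $\ell^2$, which is zero by Theorem \ref{thm:exp}.

Now replace $\zeta$ by $\zeta'=e^{2\pi\cu/d}\zeta$. This leaves $\lambda$ unchanged. At a peak of order $n$ it permutes the roots cyclically and multiplies $s^{1/(2n)-1/2}$ by $e^{\cu\pi(1-n)/n}$. Consequently $\Pi B(\zeta')\subseteq B(\zeta)$ for $\zeta>0$, where $\Pi=\bigoplus_p\Pi_p$ and $\Pi_p$ is this multiple of a cyclic permutation. Letting $\zeta\to0$ shows that $B(0)$ is invariant under $\Pi$.

At a simple peak $\Pi_p=1$. At a diffusive peak $\Pi_p^{n_p}=-I$, so 1 is not an eigenvalue of $\Pi_p$. The projection onto the coordinates of the simple peaks is therefore a polynomial in $\Pi$, and it preserves the graph $B(0)$. This proves (a). If all the $c_{uw}(0)$ vanished, $B(0)$ would be the space of the outer coordinates. This space is not invariant under $\Pi$ when a peak has both inner and outer roots, which proves (b).
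\end{proof}

\section{Singular values of the correction: upper bounds}\label{sec:up}
By compactness, we can divide $\TT$ into finitely many arcs, each well inside the range of validity of Section \ref{sec:res} for some base point. Any prescribed finite set of points can be made the base points and the midpoints of their own arcs, with the other base points taken outside this set. If $|a|\not\equiv1$, we do this for the values of the peaks.

By Theorem \ref{thm:exp}, $A$ has finitely many eigenvalues with $|\lambda|>1$. Let $P$ be their spectral projection, which has finite rank. Fix a small $h_0>0$ and put $h=h_0/k$. The Dunford--Cauchy formula gives
\begin{equation}\label{eq:int}
E_k=A^kP+\frac1{2\pi\cu}\oint_{|\lambda|=e^h}\lambda^kD\,\frac{d\lambda}\lambda .
\end{equation}
Each arc corresponds to a segment of the line $\re s=h$, on which $|\lambda^k|=e^{h_0}$. We split the segments where they meet the real axis.

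\subsection{Two estimates}
Let $\Gamma$ be a part of one of these segments, or a circular arc in $\Sigma$ centered at 0 on which $|u|<1$ and $|w|<1$. Define
\[
\ell_u(\Gamma)=\int_\Gamma\|\hv_u\|^2|ds|,
\]
and define $\ell_w(\Gamma)$ in the same way. From now on $0<\epsilon\le1$ and $L=\log(2/\epsilon)$.

\begin{lemma}\label{lem:carl}
The operator $U_\Gamma:\ell^2\to L^2(\Gamma)$, $x\mapsto\hv_u^Tx$, has norm at most $C$, independently of $\Gamma$. If $|\varphi|\le1$ on $\Gamma$, then $J=\int_\Gamma\varphi\,\hv_u\hv_w^T\,ds$ satisfies
\[
\|J\|\le C,\qquad N(\epsilon,J)\le C\bigl(1+\min(\ell_u(\Gamma),\ell_w(\Gamma))\bigr)L .
\]
\end{lemma}
\begin{proof}
Let $n=n_u$. Since $|du|\asymp|s|^{1/n-1}|ds|$,
\[
\|U_\Gamma x\|^2\asymp\int_{u(\Gamma)}\Bigl|\sum_jx_jz^j\Bigr|^2|dz|,\qquad
\ell_u(\Gamma)\asymp\int_{u(\Gamma)}\frac{|dz|}{1-|z|}.
\]
The image of $\Gamma$ under $s^{1/n}$ is a circular arc, or a curve along which both coordinates are monotone. Also, $u$ is a bi-Lipschitz function of $s^{1/n}$. So the length of $u(\Gamma)$ inside any disk of radius $t$ is at most $Ct$. By Carleson's embedding theorem \cite[Theorem 9.3]{duren}, this condition bounds the first integral by $C\|x\|^2$.

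Cut $u(\Gamma)$ into $O(1+\ell_u)$ pieces, on each of which $\int|dz|/(1-|z|)\le1/8$. A piece starting at $z_0$ has length at most $t/4$, where $t=1-|z_0|$. On the disk $|z-z_0|\le t/2$ we have $\|v(z)\|\lesssim t^{-1/2}$. By Cauchy's estimates, $m$ terms of the Taylor series at $z_0$ approximate $v$ on the piece within $C2^{-m}t^{-1/2}$.

Thus $U_\Gamma$ is an operator of rank $O(m(1+\ell_u))$ plus one whose squared Hilbert--Schmidt norm is $O(4^{-m}(1+\ell_u))$. For $m=\lceil\log_2(2/\epsilon)\rceil$ the latter has $O(1+\ell_u)$ singular values above $\epsilon$. Hence $N(\epsilon,U_\Gamma)\lesssim(1+\ell_u)L$. The same holds for the operator $W_\Gamma$ built from $w$. Finally, $J$ is the product of $U_\Gamma^T$, a multiplication operator of norm at most 1, and $W_\Gamma$.
\end{proof}

On the vertical segments, Lemma \ref{lem:dist} gives
\begin{equation}\label{eq:len}
\begin{aligned}
\ell_u(\Gamma)&\lesssim\int_\Gamma\frac{|ds|}{h+|s|^{\mu_p/n_p}}\lesssim k^{\gamma_p}&&\text{if $u$ belongs to an oscillatory peak $p$},\\
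\ell_u(\Gamma)&\lesssim\int_\Gamma\frac{|ds|}{|s|}\lesssim\log2k&&\text{if $u$ does not propagate on the side of $\Gamma$},
\end{aligned}
\end{equation}
and likewise for $w$. The next lemma shows that a pole of $c_{uw}$ forces a matching growth of the powers. For this reason no stability assumption is needed.

\begin{lemma}\label{lem:norm}
Suppose that $\max_{u,w}|c_{uw}|\asymp|s|^{-\kappa}$ at some base point $\lambda_0$, with $\kappa\ge0$. Then $\|E_k\|\gtrsim k^\kappa$ for all large $k$.
\end{lemma}
\begin{proof}
If $P\ne0$, then $\|E_k\|$ grows exponentially. So let $P=0$, and make $\lambda_0$ the midpoint of its arc. Put $C_{uw}=\lim_{s\to0}s^\kappa c_{uw}$. Choose peaks $p,q$, of orders $n,n'$, such that $C_{uw}\ne0$ for some $u$ at $p$ and some $w$ at $q$. For $f_1,f_2\in C_c^\infty(0,\infty)$ define vectors of bounded norm by
\[
X_j=\bar p^{\,j}k^{-1/(2n)}f_1(jk^{-1/n}),\qquad Y_j=q^jk^{-1/(2n')}f_2(jk^{-1/n'}).
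\]
The Laplace transforms $\widetilde f_1,\widetilde f_2$ decrease faster than any power in the closed right half-plane. By Poisson summation,
\[
X^Tv(pe^{-\xi})=k^{1/(2n)}\widetilde f_1(k^{1/n}\xi)+O(k^{-\infty}),
\]
uniformly for $\re\xi\ge0$ and $|\im\xi|\le\pi$. A similar formula holds for $Y$. Moreover, $\Delta X$ and $\Delta Y$ are $O(k^{-\infty})$.

All the coefficients in \eqref{eq:D} are polynomially bounded in $k$ on the contour. The roots at other peaks, and those on other arcs, stay away from $p$ or $q$, respectively. So only the terms $c_{uw}\hv_u\hv_w^T$ with $u$ at $p$ and $w$ at $q$ contribute more than $O(k^{-\infty})$ to $X^TE_kY$. Substituting $s=\sigma/k$ and using dominated convergence, we obtain
\[
\lambda_0^{-k}k^{-\kappa}X^TE_kY\longrightarrow\frac1{2\pi\cu}\int_{\re\sigma=h_0}e^\sigma Q(\sigma)\,d\sigma,
\]
where, with $\omega_u,\omega_w$ as in \eqref{eq:roots},
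\[
Q(\sigma)=\sigma^{\frac1{2n}+\frac1{2n'}-1-\kappa}\sum_{u\text{ at }p,\ w\text{ at }q}C_{uw}\,
\widetilde f_1(-\cu\omega_u\sigma^{1/n})\,\widetilde f_2(\cu\omega_w\sigma^{1/n'}).
\]
Distinct exponentials are linearly independent, so we can choose $f_1,f_2$ with $Q(1)\ne0$. The integral $\int e^{t\sigma}Q(\sigma)\,d\sigma$ does not depend on the vertical line in $\re\sigma>0$, and it vanishes for $t\le0$. By Fourier inversion it is nonzero for some $t>0$. Replacing $f_1(x),f_2(x)$ by $f_1(t^{1/n}x),f_2(t^{1/n'}x)$ turns $Q(\sigma)$ into a nonzero multiple of $Q(\sigma/t)$. The limit above is then nonzero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}
Let $\kappa\ge0$ be the least number such that $c_{uw}=O(|s|^{-\kappa})$ at all the base points of the partition. Then $|c_{uw}|\lesssim k^\kappa$ for $|s|\gtrsim1/k$, and $k^\kappa\lesssim\|A^k\|$ by Lemma \ref{lem:norm}. Since $\|E_k\|\le2\|A^k\|$, it is enough to prove
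\begin{equation}\label{eq:goal}
N(C\epsilon k^\kappa,J)\lesssim\Phi_a(k)L^{1/\nu}
\end{equation}
for each of the finitely many terms $J$ obtained by inserting \eqref{eq:D} in \eqref{eq:int}.

\medskip\noindent\emph{Terms containing $\Delta$, and $A^kP$.}
The matrix $A^kP$ and the contributions of the principal parts of $g_u,g_w,K$ have ranks bounded independently of $k$. What remains of each term has the form $Z\Delta$ or $\Delta Z$ with $\|Z\|\le C$, because $U_\Gamma$ and $W_\Gamma$ are bounded. Its singular values are $O(r^j)$, so \eqref{eq:goal} holds.

\medskip
We are left with $J=\int_\Gamma\lambda^kc_{uw}\hv_u\hv_w^T\,ds$, where $u$ is at $p$ and $w$ is at $q$.

\medskip\noindent\emph{Symbols which are not tame.}
If $u$ or $w$ does not propagate on the side of $\Gamma$, then $\min(\ell_u,\ell_w)\lesssim\log2k$ by \eqref{eq:len}. Suppose that both propagate. If one of the two peaks has even order, it is resonant with itself. If both have odd order, then $(p,q)$ is resonant. In either case \eqref{eq:len} gives $\min(\ell_u,\ell_w)\lesssim k^\gamma$. So Lemma \ref{lem:carl} yields \eqref{eq:goal}.

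\medskip
If $a$ is tame, $p$ and $q$ cannot both be simple, since they would be resonant. Two cases remain.

\medskip\noindent\emph{Two diffusive peaks.}
Here we use the whole segment, with endpoints $h\pm\cu\delta$. Put $t_1=|h+\cu\delta|$ and $t_0=\min(t_1,L/(k\sin\eta))$. By Lemma \ref{lem:dist} the integrand is holomorphic in $\Sigma$, where $\|\hv_u\|,\|\hv_w\|\lesssim|s|^{-1/2}$. Replace the segment by the path formed by
\begin{itemize}
\item the two arcs of $|s|=t_1$ which join the endpoints to the boundary of $\Sigma$;
\item the two boundary rays of $\Sigma$, for $t_0\le|s|\le t_1$;
\item the arc $|s|=t_0$ in $\Sigma$.
\end{itemize}
The rays are either empty or contribute at most $Ck^\kappa\int_L^\infty e^{-t}\,dt/t\lesssim\epsilon k^\kappa$ in norm. On the three arcs $\ell_u\lesssim1$ and $|\lambda^kc_{uw}|\lesssim k^\kappa e^{L/\sin\eta}$. Lemma \ref{lem:carl}, with tolerance $\epsilon e^{-L/\sin\eta}$, gives $N(C\epsilon k^\kappa,J)\lesssim L$.

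\medskip\noindent\emph{A simple and a diffusive peak.}
Now $a$ is mixed, and $L^{1/\nu}=L^2$. Unless $c_{uw}\equiv0$, we have $|c_{uw}|\asymp|s|^m$ for a rational $m\ge-\kappa$. Let $\Gamma'$ be the subsegment where $|s|^m>\epsilon k^\kappa$. By Lemma \ref{lem:carl} the rest contributes $O(\epsilon k^\kappa)$ in norm. We claim that $\int_{\Gamma'}|ds|/|s|\lesssim L$.
\begin{itemize}
\item If $m>0$, then $|s|>\epsilon^{1/m}$ on $\Gamma'$.
\item If $m<0$, then $h_0/k\le|s|<\epsilon^{-1/|m|}/k$ on $\Gamma'$.
\item If $m=0$, then $\kappa>0$ by Lemma \ref{lem:mono}(a). So $\Gamma'$ is empty unless $\log2k\lesssim L$.
\end{itemize}
The claim follows in each case. The root at the diffusive peak does not propagate, so $\min(\ell_u,\ell_w)\lesssim L$ on $\Gamma'$. Lemma \ref{lem:carl} gives \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}
Part (i) covers any finite set of exponents. It also covers the exponents with $\|A^k\|>2$, for which $\|A^k\|\le2\|E_k\|$. So let $k$ be large and $\|A^k\|\le2$. If $a$ has a diffusive peak, Lemmas \ref{lem:mono}(b) and \ref{lem:norm} give $\|E_k\|\gtrsim1$, and (i) applies again.

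Assume that all peaks are simple. Transposition replaces $a(z)$ by $a(1/z)$ and changes the sign of $\beta_p$ at peaks of odd order. So we may assume that some peak $q$ has $\beta_q>0$. At the base point $a(q)$ all roots are outer and $\zeta=s$. By \eqref{eq:phi} and Lemma \ref{lem:mono}, there is an $\ell^2$-valued function $\chi(y)$, meromorphic near $q$, such that
\[
A\bigl(v(y)+\chi(y)\bigr)=a(y)\bigl(v(y)+\chi(y)\bigr).
\]
If $\chi\equiv0$, comparing Laurent coefficients in $y$ shows that $A=T(a)$ is upper triangular. Then $E_k=0$ and there is nothing to prove.

Otherwise choose an entry $\chi_l\not\equiv0$. With $y=qe^{\cu\theta}$, put $f(\theta)=\varphi(\theta)\theta^{2m}\overline{\chi_l(y)}$. Here $\varphi\ge0$ is a smooth cutoff with small support and $\varphi(0)=1$, and $m$ is so large that $f$ and $f\chi$ are smooth. Define
\[
X_j=\int f\,\overline{a(y)}^{\,k}y^j\,d\theta\quad(j\in\mathbb Z),\qquad
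Z=\int f\,\overline{a(y)}^{\,k}\chi(y)\,d\theta .
\]
For $j\le0$ the phase $k\overline{\psi_q(\theta)}+\cu j\theta$ has nonpositive real part, and its derivative has modulus at least $c(k+|j|)$. Repeated integration by parts shows that $Z$ and $(X_j)_{j<0}$ have norm $O(k^{-\infty})$. The vector $X=(X_j)_{j\ge0}$ has bounded norm, and
\[
A^k(X+Z)=\int f|a(y)|^{2k}\bigl(v(y)+\chi(y)\bigr)d\theta,\qquad
T(a^k)X=\int f|a(y)|^{2k}v(y)\,d\theta+O(k^{-\infty}).
\]
Therefore $(E_kX)_l=\int\varphi\,\theta^{2m}|\chi_l|^2|a|^{2k}d\theta+O(k^{-\infty})$. If $|a|\equiv1$, this gives $\|E_k\|\gtrsim1$, and (i) applies. If $|a|\not\equiv1$, it gives $\|E_k\|\gtrsim k^{-M}$ for some integer $M$.

In the latter case we show that $\sigma_{j_0}(E_k)\lesssim k^{-2M}$ for a fixed $j_0$. Use a smooth partition of unity in \eqref{eq:int} in place of the arcs. At every base point $\zeta=s$, and \eqref{eq:D} has no terms $c_{uw}\hv_u\hv_w^T$. Remove the principal part of $K$, and the Laurent terms of $g_u,g_w$ of degree less than a large integer $m'$. This changes $E_k$ by a matrix of bounded rank.

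By Lemma \ref{lem:dist}, the $i$th derivative of $v(u)$ in $s$ has norm $O(|s|^{-\mu_p(i+1/2)})$, and likewise for $v(w)$. For $m'$ large, what remains of $D$ therefore has $2M$ derivatives bounded uniformly in $k$. Integrating by parts $2M$ times proves the bound on $\sigma_{j_0}$. Taking its geometric mean with (i), we get
\[
\sigma_j(E_k)\lesssim k^{-M}e^{-cj/2}\lesssim\sigma_1(E_k)e^{-cj/2}\qquad(j\ge j_0).
\]
For $j<j_0$ the assertion is trivial. \qed

\subsection{Computational aspects}
The singular values of the $m\times m$ leading submatrix of $E_k$ do not exceed those of $E_k$. So the upper bounds apply, for all $m$, to the truncations considered in \cite{source}. For $m\ge Ck$ the truncation error is exponentially small in $k$, so Theorem \ref{thm:main}(iii) applies to them too. We now pass to other functions of $A$.

\begin{corollary}
Let $A$ be localized, with nonconstant symbol $a$.
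\begin{enumerate}
\item[(a)] If $a$ is real valued on $\TT$, or $a_j\ge0$ for $j\ne0$, then for all $t\ge0$ and $j\ge1$,
\[
\sigma_j\bigl(e^{tA}-T(e^{ta})\bigr)\le Ce^{-cj}\|e^{tA}\|.
\]
\item[(b)] If $\max_\TT|a|=1$ and $\sup_k\|A^k\|<\infty$, then for all $k\ge1$ and all polynomials $f$ of degree at most $k$,
\[
\sigma_j\bigl(f(A)-T(f(a))\bigr)\le C\exp\Bigl(-\frac{c\,j}{\max(\Phi_a(k),\log2k)}\Bigr)\max_\TT|f|.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Put $F_t=e^{tA}-T(e^{ta})$. For integer $t$, apply Corollary \ref{cor:pos} to the localized matrix $e^{A-a_0I}$. For $0\le\tau<1$, equation \eqref{eq:prod} gives
\[
F_{k+\tau}=e^{kA}F_\tau+F_kT(e^{\tau a})-H_-(e^{ka})H_+(e^{\tau a}).
\]
The entries of $F_\tau$ and $H_+(e^{\tau a})$ decay exponentially, uniformly in $\tau$. Also, $\|H_-(e^{ka})\|\le\|e^{kA}\|\lesssim\|e^{(k+\tau)A}\|$. This proves (a).

In (b) we have $P=0$, and $\kappa=0$ by Lemma \ref{lem:norm}. Replace $\lambda^k$ in \eqref{eq:int} by $f(\lambda)$, which is bounded by $e^{h_0}\max_\TT|f|$ on the contour. The arguments for the terms containing $\Delta$ and for the symbols which are not tame use only this bound. They apply to every symbol once $\Phi_a(k)$ is replaced by $\max(\Phi_a(k),\log2k)$.
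\end{proof}

\section{Singular values of the correction: lower bounds}\label{sec:low}
In this section $E=0$ and $a$ is not tame. We prove that
\begin{equation}\label{eq:HS}
\|E_k\|_\HS^2\gtrsim\Phi_a(k)\qquad\text{for large }k .
\end{equation}
This implies Theorem \ref{thm:main}(iii). Indeed, $\sigma_1(E_k)\le2$, and $\sum_j\sigma_j(E_k)\le C\Phi_a(k)$ by (i). Hence $\|E_k\|_\HS^2\le4N(\epsilon,E_k)+C\epsilon\Phi_a(k)$, and it is enough to take $\epsilon$ small.

\subsection{Reduction to residues}
Let $p,q$ be oscillatory peaks, possibly equal, with orders $n,n'$ and common value $\lambda_0$. Make $\lambda_0$ the midpoint of its arc. Put $x=\bar pe^{-\cu\theta}$ and $y=qe^{\cu\theta'}$, where $\theta,\theta'$ are real and
\begin{equation}\label{eq:range}
k^{-1/n}\le|\theta|\le\theta_0,\qquad k^{-1/n'}\le|\theta'|\le\theta_0 ,
\end{equation}
with $\theta_0$ fixed and sufficiently small. By Theorem \ref{thm:exp}, the function $G=v(x)^TDv(y)$ has the form
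\begin{equation}\label{eq:G}
G=\sum_{u,w}c_{uw}X_uY_w+\sum_uO(1)X_u+\sum_wO(1)Y_w+O(1),
\end{equation}
where
\[
X_u=\frac{s^{1/(2n_u)-1/2}}{1-xu},\qquad Y_w=\frac{s^{1/(2n_w)-1/2}}{1-yw}.
\]
The terms $O(1)$ are holomorphic in $\zeta$ and bounded uniformly in $x,y$.

At the base point $\lambda_0$, formula \eqref{eq:G} continues $G$ meromorphically to $\Sigma$. Its only possible poles are $s_1=\psi_p(\theta)$ and $s_2=\psi_q(\theta')$. They have nonpositive real part and arguments close to $\pm\pi/2$, so they lie inside $\Sigma$. At $s=s_1$ the point $1/x$ is a propagating root. Hence exactly one $X_u$ has a simple pole at $s_1$ if $\beta_p\theta^{n-1}<0$, and none has a pole otherwise. Likewise, one $Y_w$ has a simple pole at $s_2$ exactly when $\beta_q(\theta')^{n'-1}>0$. Let $R_k(\theta,\theta')$ be the sum of the residues of $e^{ks}G(s)$ at these poles.

\begin{lemma}\label{lem:res}
The integral of $|R_k|^2$ over the region \eqref{eq:range} is at most $C(\|E_k\|_\HS^2+1)$.
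\end{lemma}
\begin{proof}
By Parseval's identity, $\iint|v(x)^TE_kv(y)|^2d\theta\,d\theta'\le4\pi^2\|E_k\|_\HS^2$. We compute $v(x)^TE_kv(y)$ from \eqref{eq:int}, where $P=0$. On the arcs away from $\lambda_0$, the denominators $1-xu$ and $1-yw$ are bounded away from zero. The powers of $s$ in \eqref{eq:G} are integrable, so these arcs contribute $O(1)$.

Move the segment at $\lambda_0$ to the two boundary rays of $\Sigma$, joined to its endpoints by circular arcs centered at 0. The singularity at 0 is integrable, and the poles contribute $\lambda_0^kR_k$. The circular arcs contribute $O(1)$. On the rays the numbers $\vartheta$ of \eqref{eq:roots} satisfy $|\im\vartheta|\gtrsim|\vartheta|$. Thus $|1-xu|\gtrsim|\theta|$ if $u$ is at $p$, and $|1-xu|\gtrsim1$ otherwise. It follows that $\int|e^{ks}||X_u|^2|ds|\lesssim1+k^{-1/n}\theta^{-2}$ on the rays, and similarly for $Y_w$. By the Cauchy--Schwarz inequality,
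\[
|v(x)^TE_kv(y)-\lambda_0^kR_k|^2\lesssim\bigl(1+k^{-1/n}\theta^{-2}\bigr)\bigl(1+k^{-1/n'}(\theta')^{-2}\bigr).
\]
The right-hand side has bounded integral over \eqref{eq:range}.
\end{proof}

\subsection{Power growth}
Let $(p,q)$ be resonant with $\min(\gamma_p,\gamma_q)=\gamma$. Fix the signs of $\theta,\theta'$ so that both poles occur and lie on the same side of the real axis. If $p=q$ has even order, this means $\beta_p\theta<0<\beta_p\theta'$. For odd orders we take $\theta<0<\theta'$. Let $u,w$ be the roots which produce the poles. By Theorem \ref{thm:exp}, $c_{uw}(0)\ne0$.

Put $t=c_0k^{\gamma-1}$ with $c_0$ small, so that $kt\to\infty$. With $\tau_i=|\im s_i|$, restrict $(\theta,\theta')$ to the set
\[
t\le\tau_1\le2t,\qquad\pi/2\le k(\tau_2-\tau_1)\le\pi .
\]
There $|\theta|\asymp t^{1/n}$ and $|\theta'|\asymp t^{1/n'}$, so for large $k$ the set lies in \eqref{eq:range}. Its area is comparable to $F_0^{-2}t/k$, where $F_0=t^{1-1/(2n)-1/(2n')}$. Since $\gamma\le\gamma_p$, we have $|\re s_1|\lesssim t^{\mu_p/n}\lesssim1/k$, and similarly $|\re s_2|\lesssim1/k$. Hence
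\[
|s_1-s_2|\asymp1/k,\qquad|e^{ks_1}-e^{ks_2}|\gtrsim1 .
\]

Consider a disk $|s-s_1|\le ct$ in $\Sigma$, with $c$ small. On it $|u'(s)|\asymp t^{1/n-1}$, so $|(s-s_1)X_u|\asymp t^{1/2-1/(2n)}$. The other roots at $p$ are at distance $\asymp t^{1/n}$ from $1/x$. So all the other functions $X$, and the constant 1, are $O(t^{-1/2-1/(2n)})$. The same statements hold for the functions $Y$, with $s_2$ and $n'$.

Consequently $F(s)=(s-s_1)(s-s_2)G(s)$ is holomorphic and $O(F_0)$ on the disk. At $s_1$ the term $c_{uw}X_uY_w$ contributes an amount of modulus $\asymp F_0$ to $F$, and the others contribute $O(F_0/(kt))$. By Cauchy's estimate for $F'$,
\[
R_k=\frac{e^{ks_1}F(s_1)-e^{ks_2}F(s_2)}{s_1-s_2}
=F(s_1)\frac{e^{ks_1}-e^{ks_2}}{s_1-s_2}+O(F_0/t).
\]
So $|R_k|\gtrsim kF_0$ on the set, and $\iint|R_k|^2\gtrsim kt\asymp k^\gamma$. Lemma \ref{lem:res} gives \eqref{eq:HS}.

\subsection{Logarithmic growth}
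Let $p=q$ have odd order $n\ge3$. After a transposition we may assume that $\beta_p>0$. Take
\[
k^{-1/n}\le\theta'\le k^{-1/(n+1)},\qquad1\le\theta/\theta'\le2 .
\]
The only pole is $s_2$, and $|e^{ks_2}|\gtrsim1$ because $\mu_p\ge n+1$. The residue of the corresponding $Y_w$ has modulus $\asymp|s_2|^{1/2-1/(2n)}$, and $|s_2|\asymp(\theta')^n$. From \eqref{eq:G},
\[
|R_k|\asymp\Bigl|\sum_{u\text{ at }p}\frac{c_{uw}}{1-xu}+O\bigl((\theta')^{-1/2}\bigr)\Bigr|,
\]
where the sum is evaluated at $s_2$. At that point the inner roots at $p$ are $p\exp(\cu\xi_u\theta'+O(\theta'^2))$, where the $\xi_u$ are distinct nonreal $n$th roots of unity. So the sum equals
\[
\frac\cu{\theta'}\Bigl(\sum_{u\text{ at }p}\frac{c_{uw}(0)}{\xi_u-\theta/\theta'}+o(1)\Bigr).
\]
There are $(n-1)/2\ge1$ terms, and every $c_{uw}(0)$ is nonzero by Theorem \ref{thm:exp}. The sum in parentheses is therefore a nonzero rational function of $\theta/\theta'$, and it is bounded away from zero on a subinterval of $[1,2]$. There $|R_k|\gtrsim1/\theta'$, whence
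\[
\iint|R_k|^2\,d\theta\,d\theta'\gtrsim\int_{k^{-1/n}}^{k^{-1/(n+1)}}\frac{d\theta'}{\theta'}\asymp\log k .
\]
This proves \eqref{eq:HS} and completes the proof of Theorem \ref{thm:main}. \qed

\section{CQT matrices with slowly decaying data}\label{sec:slow}
We now drop the assumption that $A$ is localized. First we show that summability of $E$ is not enough, even for a tame tridiagonal symbol.

\begin{example}
Let $a(z)=(z^{-1}+4+z)/6$ and $E=-\frac13\operatorname{diag}((j+1)^{-3/2})$. Then $A$ is a Hermitian CQT matrix with $0\le A\le I+E$. The projection $P_m$ onto the first $m$ coordinates satisfies $P_m\le3m^{3/2}(I-A)$. For $m=\lfloor k^{3/5}\rfloor$ this gives
\[
\|A^kP_m\|^2\le3m^{3/2}\max_{0\le t\le1}t^{2k}(1-t)\longrightarrow0 .
\]
The $m\times m$ section of $T(a)$ has eigenvalues $(2+\cos\frac{j\pi}{m+1})/3$, and $\asymp k^{1/10}$ of them exceed $1-1/(2k)$. Since $a^k\ge1-k(1-a)$ on $\TT$, every unit vector $x$ in the span of their eigenvectors has $x^*T(a^k)x\ge1/2$. Hence $N(1/4,E_k)\gtrsim k^{1/10}$ for large $k$.
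\end{example}

For random walks with $E=0$, analyticity can be replaced by a moment condition, and this condition is sharp.

\begin{theorem}
Let $a_j\ge0$, $\sum a_j=1$, $\sum|j|a_j<\infty$, and $E_k=T(a)^k-T(a^k)$. If $\sum ja_j\ne0$ or $\sum j^2a_j<\infty$, then $\sup_k\sigma_j(E_k)\to0$ as $j\to\infty$.

On the other hand, for every weight $\Omega(j)\ge j$ with $\Omega(j)=o(j^2)$, there is a symmetric probability distribution $(a_j)$ with $\sum\Omega(|j|)a_j<\infty$ and $\inf_j\sup_k\sigma_j(E_k)>0$.
\end{theorem}
\begin{proof}
We may assume that $a_0<1$. Let $S_m$ be the random walk from 0 with step distribution $(a_j)$. Let $\tau^+$ and $\tau^-$ be the first times $m\ge1$ at which $S_m\ge0$ and $S_m<0$, respectively. Define the Hankel matrices
\[
(H_m^\pm)_{i,j}=\mathbb P\bigl(S_m=\pm(i+j+1),\ \tau^\mp>m\bigr).
\]
They are compact, and $\|H_m^\pm\|\le\mathbb P(\tau^\mp>m)$. The entry $(i,j)$ of $-E_k$ is the probability of going from $i$ to $j$ in $k$ steps and visiting a negative state. As is classical in fluctuation theory \cite[Chapter XII]{feller}, split the path at the first visit to its minimum and reverse the first part. This gives
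\[
E_k=-\sum_{m=1}^{k-1}H_m^-H_{k-m}^+ .
\]
If the drift is positive, then $\mathbb E\tau^+<\infty$ \cite[XII.2]{feller}, so $\sum_m\|H_m^-\|<\infty$. Discard a tail of this series and replace the remaining $H_m^-$ by matrices of finite rank. This approximates all the $E_k$, to any given accuracy, by matrices of one fixed rank. A negative drift is treated in the same way with $H_m^+$.

For zero drift and finite variance we use the classical estimates
\[
\mathbb P(\tau^\pm>m)\lesssim m^{-1/2},\qquad\mathbb E|S_{\tau^\pm}|<\infty,\qquad\sup_l\mathbb P(S_m=l)\lesssim m^{-1/2};
\]
see \cite[XII.7, XVIII.5]{feller} and \cite[Section 7]{spitzer}. By the Markov property at time $\lfloor m/2\rfloor$, the entries of $H_m^\pm$ are $O(1/m)$. By optional stopping, $\mathbb E(|S_m|;\tau^\mp>m)\le\mathbb E|S_{\tau^\mp}|$. Hence
\[
\|H_m^\pm\|_\HS^2=\sum_{l\ge1}l\,\mathbb P(S_m=\pm l,\ \tau^\mp>m)^2\lesssim1/m .
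\]
The trace norm of $E_k$ is therefore at most $C\sum_m(m(k-m))^{-1/2}\le C$, and $\sigma_j(E_k)\le C/j$.

For the counterexample put $n_0=k_0=1$. Choose inductively a multiple $n_l$ of $ln_{l-1}$ so large that $k_l=(n_l/(ln_{l-1}))^2$ satisfies $k_l\ge2^l\max(k_{l-1},\Omega(n_l))$. For $l\ge1$, give each of the steps $\pm n_l$ probability $1/(2k_l)$, and put the remaining mass at 0. The weighted moment is then finite.

In $k_l$ steps, the jumps shorter than $n_l$ have total variance at most $k_ln_{l-1}^2=n_l^2/l^2$. A longer jump occurs with probability at most $2^{-l}$. So $S_{k_l}/n_l$ converges in law to the difference $Z$ of two independent Poisson variables of mean $1/2$. Let $\pi_1=\mathbb P(Z=1)>0$.

For real $f,g\in C_c(0,1)$ let $f_l=(n_l^{-1/2}f(i/n_l))_{i\ge0}$, and define $g_l$ similarly. The convolution $f*g$ is supported in $(0,2)$, so
\[
g_l^TH_+(a^{k_l})f_l\longrightarrow\mathbb E\,(f*g)(Z)=\pi_1\int_0^1g(t)f(1-t)\,dt .
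\]
Testing on finite orthonormal families gives $\liminf_l\sigma_j(H_+(a^{k_l}))\ge\pi_1$ for every $j$. By symmetry and \eqref{eq:prod},
\[
H_+(a^k)^2=T(a)^kE_k+E_kT(a^k)-E_{2k}.
\]
Thus $\sigma_{3j}(H_+(a^k))^2\le2\sigma_j(E_k)+\sigma_j(E_{2k})$, and $\sup_k\sigma_j(E_k)\ge\pi_1^2/3$ for every $j$.
\end{proof}

\section{Conclusions}\label{sec:conc}
For analytic symbols and exponentially decaying corrections, the bounded numerical rank observed in \cite{source} holds for all corrections precisely when the symbol is tame. For any other analytic symbol, the numerical rank of $T(a)^k-T(a^k)$ at a small tolerance grows like $\log k$ or like a rational power of $k$, and the rate is determined by the Taylor expansions at the peaks. In the whole CQT class boundedness can fail even for symmetric random walks.

Some questions remain. Our constants are not explicit, and we have not shown that the exponent $\nu=1/2$ is optimal for mixed symbols. For a symbol which is not tame and a given $E\ne0$, we have only an upper bound. It would also be useful to have estimates for the powers of $m\times m$ Toeplitz matrices when $k$ is much larger than $m$, so that the two corners interact.

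\end{document}
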